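\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\xs}{x^{\star}}
\newcommand{\cl}{c_{\textup{lin}}}
\newcommand{\ce}{c_{\textup{exp}}}
\newcommand{\FLP}{F_{\textup{LP}}}
\DeclareMathOperator{\dom}{dom}
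\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\linexp}{lin-exp}
\DeclareMathOperator*{\argmax}{argmax}

\title{Weakly Contracting Dynamics\\ Are Saturated Oscillators at Large Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weakly contracting system with an exponentially stable equilibrium is known to converge at least \emph{linear-exponentially}, as a scalar saturation does. We prove that saturation is the only mechanism behind the linear phase. Every time-invariant system that is weakly contracting in a smooth, strictly convex norm is shadowed at large scale, under all bounded inputs, by a \emph{saturated oscillator}: a linear rotation damped by a force that saturates on a convex set $K$. No gradient structure, growth condition or linear part is assumed, and neither hypothesis on the norm can be dropped. As a consequence, an almost periodic input gives bounded solutions if one vector built from its Fourier coefficients is interior to $K$, and linearly growing solutions if that vector is outside $K$. The best linear decay rate and the largest tolerable input size both equal the inradius of $K$, and input-to-state stability is equivalent to a Hautus-type test. For primal-dual dynamics solving a linear program, the exact rate is the distance from the data to infeasibility.
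\end{abstract}

\section{Introduction}

\textit{Problem description and motivation:} Gradient, proximal gradient and primal-dual flows for convex problems are weakly contracting: the distance between two solutions never grows. Centorrino, Davydov, Gokhale, Russo and Bullo~\cite{source} proved that, if such a system is also strongly contracting near an equilibrium, then its error is bounded by a function that decays linearly at first and exponentially afterwards. Their model for this behavior is the scalar equation $\dot x=-c\sat_d(x)$.

The decay rate and the admissible input size in~\cite{source} are computed from a neighborhood of the equilibrium. They require the equilibrium to be known, and they do not reflect what the system does far from it, where the linear phase takes place. Three questions remain. What motion does the system perform in the linear phase, and how fast? Which inputs does it withstand? Is saturation one source of linear decay among many, or the only one?

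\textit{Literature review:} Linear-exponential bounds appear in~\cite{sparse,source} and, recently, in~\cite{sppid}. The qualitative theory of weakly contracting systems is developed in~\cite{book,JCB}. In a strictly convex norm, an unforced system acts on its attractor by affine isometries~\cite{LvG,DS}. In the setting of~\cite{source} the attractor is a point, so this gives no information on the transient.

The closest large-scale results fall into three groups. The first is \emph{static}. The escape rate of a nonexpansive map is determined by the range of its displacement~\cite{Pazy,KN}, and a rescaled maximal monotone operator converges to the subdifferential of the support function of its range~\cite{Lions,ACM}. In the Euclidean case this recession operator is the non-rotating part of our model. It does not detect oscillations: for the harmonic oscillator its domain is $\{0\}$. The second group treats \emph{forced subgradient flows}, where the mean of the input is compared with the range of the operator~\cite{BH,Haraux}. The third treats \emph{perturbations of a given linear system}. It includes resonance conditions of Landesman--Lazer type~\cite{FL,BN,BDP} and gain estimates for saturated feedback~\cite{LCS}. There the resonant frequencies are part of the hypotheses. We know of no earlier description of the forced large-scale motion of a general weakly contracting system, even in the Euclidean norm.

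\textit{Contributions:} Let $f$ be weakly contracting in a smooth, strictly convex norm. Theorem~\ref{thm:main} constructs a projection $P$, a generator of isometries $\Omega$ and a convex set $K$ such that, on space and time scales of order $R$ and after an initial layer, all solutions of $\dot x=f(x)+u$ follow
\[
\dot{\hat x}\in\Omega\hat x-S_K(\hat x)+Pu
\]
with error $o(R)$. Here $S_K(\hat x)$ is the set of points of $K$ that are extreme in the direction of $\hat x$. The matrix $\Omega$ is not assumed to exist: weak contraction forces it. The theorem has the following consequences.
\begin{itemize}[itemsep=1pt]
\item The system resonates at no more than $n/2$ positive frequencies, and $K$ separates the inputs with bounded response from those with linearly growing response (Theorem~\ref{thm:input}).
\item In the time-invariant setting of~\cite{source}, the optimal linear decay rate, the input-to-state stability (ISS) margin and the inradius of $K$ coincide (Theorem~\ref{thm:rate}). The first two coincide in every norm. This includes ISS with different global and local norms, which is left open in~\cite{source}.
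\item The optimal linear rate is finite, and ISS fails, exactly when $f$ has a saturated mode (Corollary~\ref{cor:hautus}).
\item For linear programs (LPs), the linear phase is a projected gradient flow and its worst-case rate is the distance to infeasibility (Theorem~\ref{thm:lp}).
\end{itemize}
We also settle the conjecture on LPs in~\cite{source}. The Appendix shows that both hypotheses on the norm are necessary.

The proof borrows two devices from other subjects. Distances to faraway points are replaced by linear functionals, as in the study of escape rates~\cite{KN,GV}. Long paths are replaced by closed measures, as in Lagrangian dynamics~\cite{Mane}. The key observation is that here closed measures of finite cost can be added, and that this makes them all invariant under a single linear flow.

\section{Mathematical Preliminaries}

We write $(s)_+=\max\{s,0\}$, and $L^\perp$ for the Euclidean orthogonal complement of a subspace $L$. The \emph{inradius} of a subset of a normed space is the supremum of the radii of the balls \emph{centered at the origin} that it contains. As in~\cite{source}, $\linexp(t;q_0,\cl,\ce,t_c)$ equals $q_0-\cl t$ for $t\le t_c$ and $(q_0-\cl t_c)\e^{-\ce(t-t_c)}$ for $t>t_c$.

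\paragraph{Norms and Duality Maps}
A norm $\norm{\cdot}$ on $\R^n$ is \emph{regular} if it is strictly convex and differentiable away from $0$. All weighted $\ell_p$ norms with $1<p<\infty$ are regular. The dual $\norm{\cdot}_*$ of a regular norm is regular, and $J:=\nabla\frac12\norm{\cdot}^2$ is a homogeneous homeomorphism with inverse $\nabla\frac12\norm{\cdot}_*^2$. The vector $J(x)$ is the only $z$ with $z^\top x=\norm{x}^2=\norm{z}_*^2$. We set $j(x)=J(x)/\norm{x}$ and $j(0)=0$. For the Euclidean norm, $J$ is the identity.

\paragraph{Bounded Matrix Groups}
If $\{\e^{Bt}\}_{t\in\R}$ is bounded, its closure $G$ is a compact group, with Haar probability measure $dg$. By the Kronecker--Weyl theorem, $\frac1T\int_0^T\varphi(\e^{Bt})dt\to\int_G\varphi\,dg$ for every continuous $\varphi$. In particular, $\{\e^{Bt}\}_{t\ge t_0}$ is dense in $G$ for every $t_0$.

\subsection{Accretive Operators}
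Let the norm be regular and let $E$ be a subspace. A set-valued map $S$ from $E$ to $E$ is \emph{m-accretive} if $I+S$ is onto and $J(a_1-a_2)^\top(\kappa_1-\kappa_2)\ge0$ whenever $\kappa_i\in S(a_i)$.

\begin{thm}[B\'enilan; see {\cite[Chapter III, \S2]{Barbu}}]\label{thm:benilan}
Let $S$ be m-accretive, $v\in L^1([t_0,t_1];E)$ and $y_0\in\overline{\dom S}$. There is exactly one continuous $y\colon[t_0,t_1]\to\overline{\dom S}$ with $y(t_0)=y_0$ and
\begin{equation}\label{eq:integral}
\tfrac12\norm{y(t)-a}^2-\tfrac12\norm{y(s)-a}^2\le\int_s^tJ(y-a)^\top(v-\kappa)\qquad\text{for all }s\le t,\ \kappa\in S(a).
\end{equation}
It is called the \emph{integral solution} of $\dot y\in-S(y)+v$, and it also satisfies $\norm{y(t)-a}\le\norm{y(s)-a}+\int_s^t\norm{v-\kappa}$.
\end{thm}

\subsection{Weakly Contracting Systems with Inputs}
A locally Lipschitz $f\colon\R^n\to\R^n$ is \emph{weakly contracting} if $\mu(Df(x))\le0$ almost everywhere, where $\mu$ is the logarithmic norm. It is \emph{$c$-strongly contracting} on a set if $\mu(Df(x))\le-c$ almost everywhere there~\cite{book}. We study
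\begin{equation}\label{eq:sys}
\dot x=f(x)+u(t),
\end{equation}
with $u$ measurable and $\norm{u}_\infty:=\sup_t\norm{u(t)}<\infty$. Under weak contraction, the one-sided derivative of the norm at $x-\tilde x$ in the direction $f(x)-f(\tilde x)$ is nonpositive. Hence two solutions with inputs $u,\tilde u$ satisfy
\begin{equation}\label{eq:nonexp}
\norm{x(t)-\tilde x(t)}\le\norm{x(s)-\tilde x(s)}+\int_s^t\norm{u-\tilde u}
\end{equation}
and, if the norm is regular, almost everywhere
\begin{equation}\label{eq:diff}
\tfrac{d}{dt}\norm{x-\tilde x}\le j(x-\tilde x)^\top(u-\tilde u),\qquad
\tfrac{d}{dt}\tfrac12\norm{x-\tilde x}^2\le J(x-\tilde x)^\top(u-\tilde u).
\end{equation}
Put $m_r:=\max_{\norm{\xi}\le r}\norm{f(\xi)}$. Every constant $\xi$ is a solution with input $-f(\xi)$. Thus $\norm{x(t)}$ grows at rate at most $\norm{u}_\infty+m_0$.

\section{Large-Scale Behavior of Weakly Contracting Systems}

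We start with the class of models that appear in the limit.

\begin{definition}[Saturated oscillator]\label{def:osc}
Given a regular norm, a \emph{saturated oscillator} $(P,\Omega,K)$ consists of
\begin{itemize}[itemsep=1pt]
\item a linear projection $P$ onto a subspace $E$, with $\norm{P}\le1$;
\item a matrix $\Omega=P\Omega=\Omega P$ such that each $\e^{\Omega t}$ is an isometry of $E$;
\item a nonempty closed convex set $K\subseteq E$, invariant under each $\e^{\Omega t}$, such that $S_K(y):=\argmax_{\kappa\in K}J(y)^\top\kappa$ is m-accretive on $E$.
\end{itemize}
Its \emph{state cone} is $\mM:=\overline{\dom S_K}$, and its dynamics are
\begin{equation}\label{eq:osc}
\dot{\hat x}\in\Omega\hat x-S_K(\hat x)+Pu .
\end{equation}
A solution of~\eqref{eq:osc} is a curve $\hat x(t)=\e^{\Omega t}y(t)$, where $y$ is an integral solution of $\dot y\in-S_K(y)+\e^{-\Omega t}Pu$.
\end{definition}

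For $K=[-d,d]$ and $y\ne0$ we get $S_K(y)=\lim_{R\to\infty}\sat_d(Ry)$. For the Euclidean norm, $\Omega$ is skew-symmetric and $S_K$ is the subdifferential of the support function of $K$. In general, the nearest point $\Pi_Kv$ of $K$ to $v\in E$ satisfies
\begin{equation}\label{eq:nearest}
\Pi_Kv\in S_K(v-\Pi_Kv),
\end{equation}
so $I+S_K$ is always onto. Throughout this section we assume the following.

\begin{assumption}\label{ass:1}
The norm $\norm{\cdot}$ is regular, and $f\colon\R^n\to\R^n$ is locally Lipschitz and weakly contracting with respect to it.
\end{assumption}

\subsection{Frequencies and Dissipation at Infinity}
We extract the oscillator from the function
\[
h(z,w):=\sup_{\xi\in\R^n}\bigl\{-z^\top f(\xi)-w^\top\xi\bigr\}\in\;]-\infty,+\infty].
\]
It is sublinear and lower semicontinuous. It bounds how fast the system can decrease a moving linear functional: for every $C^1$ path $z(t)$ and every solution of~\eqref{eq:sys},
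\begin{equation}\label{eq:cert}
\tfrac{d}{dt}\,z^\top x\ge z^\top u-h(z,\dot z).
\end{equation}
Moreover,
\begin{gather}
h(z,w)\ge r\norm{w}_*-m_r\norm{z}_*\quad\text{for all }r\ge0,\label{eq:super}\\
h(z,w)<\infty\implies w^\top J^{-1}(z)\ge0.\label{eq:sign}
\end{gather}
For~\eqref{eq:super}, restrict the supremum to $\norm{\xi}\le r$. For~\eqref{eq:sign}, take $\xi=sJ^{-1}(z)$ with $s>0$. Weak contraction gives $z^\top f(\xi)\le z^\top f(0)$, so $h(z,w)\ge-z^\top f(0)-s\,w^\top J^{-1}(z)$, and we let $s\to\infty$.

\begin{definition}[Cycle]
A \emph{cycle} is a pair $(Z,W)$ of random vectors in $\R^n$ such that $Z$ is bounded, $\Ex\,h(Z,W)<\infty$, and $\Ex[\nabla\varphi(Z)^\top W]=0$ for all $\varphi\in C^1(\R^n)$.
\end{definition}

Here $W$ is integrable by~\eqref{eq:super}. The basic example is $(z(t),\dot z(t))$, where $z$ is a periodic path with $h(z,\dot z)$ bounded and $t$ is uniform on a period.

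\begin{lem}[All cycles follow one linear flow]\label{lem:linear}
Let $L$ be the span of the supports of $Z$ over all cycles. There is a matrix $B$, with range in $L$ and vanishing on $L^\perp$, such that $\{\e^{Bt}\}$ has compact closure $G$ and $\Ex[W|Z]=BZ$ for every cycle. Define
\[
H(z):=h(z,Bz),\qquad p(z):=\int_GH(gz)\,dg\ \text{ for }z\in L,\qquad p(z):=+\infty\ \text{ for }z\notin L.
\]
Then
\begin{enumerate}
\item\label{l1:a} $\Ex\,h(Z,W)\ge\Ex\,p(Z)$ for every cycle;
\item\label{l1:b} $p$ is sublinear, lower semicontinuous and $G$-invariant, and $\dom p$ spans $L$;
\item\label{l1:c} $\norm{gz}_*=\norm{z}_*$ for $z\in\dom p$ and $g\in G$, and $p\ge-m_0\norm{\cdot}_*$;
\item\label{l1:d} $H$ is finite and continuous on the relative interior $C^\circ$ of $\dom p$.
\end{enumerate}
\end{lem}

\begin{proof}
By Jensen's inequality, replacing $W$ with $\Ex[W|Z]$ gives a cycle and does not increase $\Ex\,h$. The test functions $\varphi(z)=(a^\top z)\psi(z)$, with $a\in L^\perp$ and $\psi\in C^1$, show that $\Ex[W|Z]\in L$ almost surely.

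Let $\mC\subseteq L\times L$ be the union of the supports of all cycles with $W\in L$ almost surely. Nonnegative multiples of cycles are cycles. So are sums of independent cycles: $h$ is subadditive, and the test identity follows by conditioning on each summand in turn. Hence $\mC$ is a convex cone, and its span $V$ projects onto $L$ in the first component. Testing with $\varphi=\frac12\norm{\cdot}_*^2$ and using~\eqref{eq:sign}, we obtain
\begin{equation}\label{eq:tangent}
w^\top J^{-1}(z)=0\qquad\text{for all }(z,w)\in\mC.
\end{equation}

Suppose $(0,d)\in V$, and let $(z,w)$ be in the relative interior of $\mC$. If $(z',w')\in V$ is near $(z,w)$, then $(z',w'+sd)\in\mC$ for all small $s$. By~\eqref{eq:tangent}, $d^\top J^{-1}(z')=0$ for all $z'\in L$ near $z$. Since $d\in L$, the function $s\mapsto\norm{z+sd}_*^2$ is constant near $0$, and strict convexity gives $d=0$. Thus $V$ is the graph of a linear map $B\colon L\to L$, which we extend by zero on $L^\perp$.

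Every cycle therefore has $\Ex[W|Z]=BZ$. Testing with $\varphi\circ\e^{Bt}$ gives $\frac{d}{dt}\Ex\,\varphi(\e^{Bt}Z)=0$, so the law of $Z$ and its compact support are invariant under $\e^{Bt}$. These supports span $L$. Hence $\{\e^{Bt}\}$ is bounded, and the law of $Z$ is $G$-invariant. Tonelli's theorem now gives $\Ex\,h(Z,W)\ge\Ex\,H(Z)=\Ex\,p(Z)$, which is~\ref{l1:a}. In particular $Z\in\dom p$ almost surely, so $\dom p$ spans $L$. The rest of~\ref{l1:b} follows from the definition and Fatou's lemma.

If $z\in\dom p$ and $g$ has the Haar law, then $(gz,Bgz)$ is a cycle whose support contains every $(\e^{Bt}z,B\e^{Bt}z)$. By~\eqref{eq:tangent}, $\norm{\e^{Bt}z}_*$ is constant. Together with~\eqref{eq:super} for $r=0$, this proves~\ref{l1:c}. Also $H(gz)<\infty$ for almost every $g$, so $\dom p$ lies in the closure of the convex set $L\cap\dom H$. Hence $C^\circ$ lies in the interior of that set relative to $L$, where the convex function $H$ is continuous.
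\end{proof}

The \emph{dissipation} $D(x):=-j(x)^\top f(x)$ satisfies
\begin{equation}\label{eq:D}
D\ge-m_0,\qquad\tfrac{d}{dt}\norm{x}=j(x)^\top u-D(x)\quad\text{almost everywhere.}
\end{equation}
By~\eqref{eq:cert}, $p$ is an upper bound on the mean rate at which rotating functionals decrease. The next lemma shows that, far from the origin, it is also a lower bound on the mean dissipation.

\begin{lem}[Dissipation at infinity]\label{lem:diss}
Let $q\colon\R^n\to\R$ be continuous with $q\le p$, and let $M,\varepsilon>0$. There exist $T,R_0>0$ such that every solution with $\norm{u}_\infty\le M$ and $\max_{[0,T]}\norm{x}\ge R_0$ satisfies
\begin{equation}\label{eq:diss}
\int_0^TD(x)\ge\int_0^Tq(j(x))-\varepsilon T .
\end{equation}
\end{lem}

\begin{proof}
Suppose not, and fix $T\ge2$. There are solutions $x_k$ that violate~\eqref{eq:diss} and have $\max_{[0,T]}\norm{x_k}\to\infty$. By~\eqref{eq:D}, $\int_0^T|D(x_k)|\le C$ for some constant $C$, and so $\min_{[0,T]}\norm{x_k}\to\infty$. Put $z_k=j(x_k)$. Uniformly for $t\in[0,T]$ and $\xi$ in a bounded set,
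\[
\norm{x_k}-\norm{x_k-\xi}=z_k^\top\xi+o(1),\qquad j(x_k-\xi)=z_k+o(1).
\]
By~\eqref{eq:diff}, $\frac{d}{dt}\norm{x_k-\xi}\le j(x_k-\xi)^\top(u_k+f(\xi))$. When we subtract this from~\eqref{eq:D}, the input cancels up to $o(1)$. Integration gives
\begin{equation}\label{eq:buse}
-\Bigl(\int_s^tz_k\Bigr)^{\!\top}f(\xi)-\bigl(z_k(t)-z_k(s)\bigr)^\top\xi\le\int_s^tD(x_k)+o(1).
\end{equation}
Maximizing over $\norm{\xi}\le r$ yields $r\norm{z_k(t)-z_k(s)}_*\le C+m_r(t-s)+o(1)$ for every $r$. Thus the $z_k$ are equicontinuous, and we may assume $z_k\to z$ uniformly.

For $0<a<1$ let $\zeta(s)=\frac1a\int_s^{s+a}z$. By~\eqref{eq:buse}, $h(\zeta(s),\dot\zeta(s))\le\liminf_k\frac1a\int_s^{s+a}D(x_k)$. Fatou's lemma, applied after adding $m_0$, gives
\[
\int_0^{T-a}h(\zeta,\dot\zeta)\le\liminf_k\int_0^TD(x_k)+m_0a\le\int_0^Tq(z)-\varepsilon T+m_0a .
\]
Let $(Z_T,W_T)$ be the value of $(\zeta,\dot\zeta)$ at a uniform random time in $[0,T-a]$. If $a$ is small enough, then
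\[
\norm{Z_T}_*\le1,\qquad\Ex\,h(Z_T,W_T)\le\Ex\,q(Z_T)-\varepsilon/2 .
\]

Now let $T\to\infty$. Since~\eqref{eq:super} holds for every $r$, the $W_T$ are uniformly integrable, and a subsequence of $(Z_T,W_T)$ converges in law to some $(Z,W)$. For $\varphi\in C^1$, the quantity $\Ex[\nabla\varphi(Z_T)^\top W_T]$ is the time average of $\frac{d}{ds}\varphi(\zeta)$ and is $O(1/T)$. Hence $\Ex[\nabla\varphi(Z)^\top W]=0$. By lower semicontinuity, $\Ex\,h(Z,W)\le\Ex\,q(Z)-\varepsilon/2$. So $(Z,W)$ is a cycle, and it contradicts Lemma~\ref{lem:linear}\ref{l1:a}.
\end{proof}

\subsection{Construction of the Saturated Oscillator}
By Lemma~\ref{lem:linear}\ref{l1:b}, $p$ is the support function of the nonempty closed convex set
\[
\widetilde K:=\{\kappa\in\R^n\mid z^\top\kappa\le p(z)\text{ for all }z\}.
\]
This set is invariant under $\e^{B^\top t}$ and under translations by $L^\perp$. We define the closed cone $\mM:=J^{-1}(\overline{\dom p})$; Lemma~\ref{lem:construct} will show that it is the state cone.

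\begin{lem}[Attraction to the cone and steady rotations]\label{lem:cone}
Fix $M,\tau_1>0$ and let $R\to\infty$.
\begin{enumerate}
\item\label{l3:a} For each $\eta>0$, the set of $t\in[0,\tau_1R]$ with $\dist(x(t),\mM)>\eta R$ has measure $o(R)$, uniformly over solutions with $\norm{x(0)}\le R$ and $\norm{u}_\infty\le M$.
\item\label{l3:b} Let $z\in\dom p$ and $\kappa\in\widetilde K$ satisfy $z^\top\kappa=p(z)$. Fix a bounded input with $u(t)-\e^{-B^\top t}\kappa\in L^\perp$. The solution with $x(0)=RJ^{-1}(z)$ satisfies $x(t)=RJ^{-1}(\e^{Bt}z)+o(R)$ uniformly on $[0,\tau_1R]$.
\end{enumerate}
\end{lem}

\begin{proof}
For~\ref{l3:a}, fix $\Lambda>0$ and apply Lemma~\ref{lem:diss} with $\varepsilon=1$ and $q(z)=\Lambda\dist(z,\dom p)-m_0\norm{z}_*$. Cover $[0,\tau_1R]$ by consecutive windows of length $T$. For large $R$, both $\norm{x}$ and the total integral of $D+m_0\ge0$ on these windows are at most $CR$, where $C=2+(M+m_0)\tau_1$.

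Call $t$ bad if $\dist(x(t),\mM)>\eta R$. At a bad time, $\norm{x}>\eta R$ and $\dist(x/\norm{x},\mM)\ge\eta/C$. By compactness, $\dist(j(x),\dom p)\ge\eta'$ for some $\eta'>0$ independent of $\Lambda$ and $R$. Summing~\eqref{eq:diss} over the windows that contain a bad time bounds the measure of the bad times by $(CR+\tau_1R+T)/(\Lambda\eta')$. Since $\Lambda$ is arbitrary, \ref{l3:a} follows.

For~\ref{l3:b}, note that $u$ takes values in a compact set $U\subseteq\widetilde K$. Apply Lemma~\ref{lem:diss} with $q$ the support function of $U$. By~\eqref{eq:D}, on each window either $\norm{x}$ stays below $R_0$ or its net increase is at most $\varepsilon T$. Since $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:upper}
\norm{x(t)}\le R\norm{z}_*+o(R).
\end{equation}
For $z'\in C^\circ$, integrate~\eqref{eq:cert} along the path $\e^{Bt}z'$. Lemma~\ref{lem:linear}\ref{l1:d} and the Kronecker--Weyl theorem give
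\[
(\e^{Bt}z')^\top x(t)\ge R\,z'^\top J^{-1}(z)+t\bigl(z'^\top\kappa-p(z')\bigr)-o(R).
\]
Let $z'\to z$ along a segment in $C^\circ$. By convexity $\limsup p(z')\le p(z)$, and $x(t)=O(R)$. Therefore
\begin{equation}\label{eq:lower}
(\e^{Bt}z)^\top x(t)\ge R\norm{z}_*^2-o(R).
\end{equation}
Let $(X,\tilde z)$ be any limit point of $(x(t)/R,\e^{Bt}z)$ with $R\to\infty$ and $t\le\tau_1R$. By Lemma~\ref{lem:linear}\ref{l1:c}, \eqref{eq:upper} and~\eqref{eq:lower}, we have $\norm{X}\le\norm{\tilde z}_*$ and $\tilde z^\top X\ge\norm{\tilde z}_*^2$. Hence $X=J^{-1}(\tilde z)$, which proves~\ref{l3:b}.
\end{proof}

\begin{lem}[The oscillator of $f$]\label{lem:construct}
The set $E:=J^{-1}(L)$ is a subspace complementary to $L^\perp$. Let $P$ be the projection onto $E$ along $L^\perp$, and let $\Omega:=-PB^\top$ and $K:=\widetilde K\cap E$. Then $(P,\Omega,K)$ is a saturated oscillator with state cone $\mM$. For all $y\in E$ and $\xi\in\R^n$,
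\begin{gather}
J(\e^{\Omega t}y)^\top\xi=J(y)^\top\e^{-\Omega t}P\xi,\label{eq:equiv}\\
\sup_{\kappa\in K}J(y)^\top\kappa=p(J(y))=\int_{G_\Omega}\sup_{x\in\R^n}J(gy)^\top\bigl(\Omega x-f(x)\bigr)\,dg,\label{eq:K}
\end{gather}
where $G_\Omega$ is the closure of $\{\e^{\Omega t}\}$.
\end{lem}

\begin{proof}
\emph{Step 1: comparing two steady rotations.} For $i=1,2$, let $(z_i,\kappa_i)$ be as in Lemma~\ref{lem:cone}\ref{l3:b}. A suitable $\kappa_i$ exists whenever $z_i\in C^\circ$, because $p$ is subdifferentiable there. Put
\[
\Delta(t):=J^{-1}(\e^{Bt}z_1)-J^{-1}(\e^{Bt}z_2).
\]
Consider the solutions from $RJ^{-1}(z_i)$ with inputs $\e^{-B^\top t}\kappa_1+d(t)$ and $\e^{-B^\top t}\kappa_2$, where $d$ is bounded with values in $L^\perp$. Their difference is $R\Delta(t)+o(R)$. Dividing~\eqref{eq:nonexp} by $R$ shows that $\norm{\Delta(t)}$ is nonincreasing for $t\ge0$. It is a continuous function of $\e^{Bt}$, and every tail of this curve is dense in $G$, so it is constant. Integrating the second inequality in~\eqref{eq:diff} over $[0,R]$ and dividing by $R^2$, we then get
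\begin{equation}\label{eq:mean}
\liminf_{R\to\infty}\frac1R\int_0^RJ(\Delta(t))^\top\bigl(\e^{-B^\top t}(\kappa_1-\kappa_2)+d(t)\bigr)dt\ge0.
\end{equation}
Take $d=-\Lambda QJ(\Delta)$, with $Q$ the orthogonal projection onto $L^\perp$ and $\Lambda$ arbitrarily large. It follows that $\norm{QJ(\Delta)}_2^2$ has mean zero. Being a continuous function on $G$, it vanishes identically. With $\mM^\circ:=J^{-1}(C^\circ)$, we have shown that
\begin{equation}\label{eq:differences}
a_1-a_2\in E\qquad\text{for all }a_1,a_2\in\mM^\circ.
\end{equation}

\emph{Step 2: the projection.} A point $x$ lies in $E$ exactly when $J(x)$ annihilates $L^\perp$, that is, when $x$ minimizes the norm on $x+L^\perp$. For any $x$, let $P(x)$ be the unique minimizer on $x+L^\perp$. The map $P$ is continuous and homogeneous, and $\norm{P(x)}\le\norm{x}$.

Fix $a\in\mM^\circ$. Since $\mM^\circ$ is relatively open in $E$, we have $P(a+s)\in\mM^\circ$ for all small $s\in\R^n$. For small $s,s'$, the vector $P(a+s)-P(a+s')$ lies in $E$ by~\eqref{eq:differences}, and it lies in $s-s'+L^\perp$. So it equals $P(s-s')$. The case $s'=0$ gives $P(a+s)=a+P(s)$, and hence $P(s)-P(s')=P(s-s')$. By homogeneity, $P$ is linear, with range $E$ and kernel $L^\perp$.

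\emph{Step 3: the rotation.} The matrix $B^\top$ vanishes on $L^\perp$. Hence $\Omega=P\Omega=\Omega P$ and $\e^{\Omega t}P=P\e^{-B^\top t}$. Differentiating $\norm{\e^{Bt}z}_*^2=\norm{z}_*^2$ along $L$ at $z\in C^\circ$ gives
\[
\e^{B^\top t}J^{-1}(\e^{Bt}z)-J^{-1}(z)\in L^\perp .
\]
Applying $P\e^{-B^\top t}$ yields $J^{-1}(\e^{Bt}z)=\e^{\Omega t}J^{-1}(z)$. By Step~1, $\e^{\Omega t}$ therefore preserves the norm of the differences in~\eqref{eq:differences}. These fill a neighborhood of $0$ in $E$, so $\e^{\Omega t}$ is an isometry of $E$.

Let $y\in E$ and $z=J(y)\in L$. Since $z^\top P=z^\top$, we have $(\e^{Bt}z)^\top\xi=z^\top\e^{-\Omega t}P\xi$. This functional of $\xi$ has norm at most $\norm{y}$ and takes the value $\norm{y}^2$ at $\e^{\Omega t}y$. Hence $\e^{Bt}J(y)=J(\e^{\Omega t}y)$, which proves~\eqref{eq:equiv}.

\emph{Step 4: the saturation.} We have $K=P\widetilde K$. So $K$ is nonempty and invariant under $\e^{\Omega t}$, and its support function on $L$ is $p$. For $z\in L$, $(Bz)^\top x=-z^\top\Omega x$, so $H(z)=\sup_xz^\top(\Omega x-f(x))$. This proves~\eqref{eq:K}. It also follows that $\kappa\in S_K(a)$ exactly when $\kappa\in K$ and $J(a)^\top\kappa=p(J(a))$. Thus $\mM^\circ\subseteq\dom S_K\subseteq\mM$, and the state cone is $\mM$.

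Finally, let $\kappa_i\in S_K(a_i)$ and use~\eqref{eq:mean} with $z_i=J(a_i)$ and $d=0$. By Step~3 the integrand is the constant $J(a_1-a_2)^\top(\kappa_1-\kappa_2)$, which is therefore nonnegative. With~\eqref{eq:nearest}, $S_K$ is m-accretive.
\end{proof}

In this notation, Lemma~\ref{lem:cone}\ref{l3:b} states that, uniformly on $[0,\tau_1R]$,
\begin{equation}\label{eq:steady}
\kappa\in S_K(a),\quad x(0)=Ra,\quad u(t)=\e^{\Omega t}\kappa\quad\implies\quad x(t)=R\e^{\Omega t}a+o(R).
\end{equation}

\subsection{Convergence to the Saturated Oscillator}
We identify the limit of an arbitrary solution by comparing it with all the solutions in~\eqref{eq:steady}.

\begin{lem}[Scaling limits]\label{lem:fluid}
Let $R_k\to\infty$, and let $x_k$ be solutions with $\norm{x_k(0)}\le R_k$ and $\norm{u_k}_\infty\le M$. Let $I=[\tau_0,\tau_1]$ with $\tau_0>0$; we allow $\tau_0=0$ if all $x_k(0)\in\mM$. Put
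\[
X_k(\tau)=x_k(R_k\tau)/R_k,\qquad U_k(\tau)=\e^{\Omega R_k\tau},\qquad v_k(\tau)=U_k(\tau)^{-1}Pu_k(R_k\tau).
\]
Along a subsequence, $v_k$ converges weakly$^*$ in $L^\infty(I)$ to some $v_\infty$, and $X_k-U_ky\to0$ uniformly on $I$, where $y$ is an integral solution of $\dot y\in-S_K(y)+v_\infty$.
\end{lem}

\begin{proof}
The $X_k$ are bounded on $[0,\tau_1]$ by a constant $C$. Given $0<\eta<1$, choose finitely many $\kappa_i\in S_K(a_i)$ such that every point of $\mM$ of norm at most $C+1$ is within $\eta$ of some $a_i$. Choose $\theta>0$ with $2\theta(M+\max_i\norm{\kappa_i})\le\eta$, and with $\theta\le\tau_0$ if $\tau_0>0$.

Let $k$ be large. By Lemma~\ref{lem:cone}\ref{l3:a}, for every $\tau\in I$ there is $s\in[\tau-\theta,\tau]$, $s\ge0$, with $\dist(X_k(s),\mM)\le\eta$; if $\tau<\theta$ we take $s=0$. The cone $\mM$ is invariant under the isometry $U_k(s)$, so $\norm{X_k(s)-U_k(s)a_i}\le2\eta$ for some $i$. By~\eqref{eq:nonexp} and~\eqref{eq:steady},
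\[
\norm{X_k-U_ka_i}\le4\eta\qquad\text{on }[\tau,\tau+\theta]\cap I.
\]
On that interval, $y_k:=U_k^{-1}PX_k$ satisfies $\norm{y_k-a_i}\le4\eta$ and $\norm{X_k-U_ky_k}\le8\eta$. As $\eta$ is arbitrary, the $y_k$ are equicontinuous, and along a subsequence $X_k-U_ky\to0$ uniformly for some continuous $y\colon I\to\mM$. We may also assume that $v_k$ converges weakly$^*$ to some $v_\infty$.

Let $\kappa\in S_K(a)$. Integrate the second inequality in~\eqref{eq:diff} for $x_k$ and the solution in~\eqref{eq:steady}, and divide by $R_k^2$. By uniform continuity of $J$ on bounded sets,
\[
\Bigl[\tfrac12\norm{y-a}^2\Bigr]_s^\tau\le\int_s^\tau J\bigl(U_k(y-a)\bigr)^\top\bigl(u_k(R_k\,\cdot)-U_k\kappa\bigr)+o(1).
\]
By~\eqref{eq:equiv}, the integrand equals $J(y-a)^\top(v_k-\kappa)$. Letting $k\to\infty$ gives~\eqref{eq:integral}.
\end{proof}

This brings us to the main result.

\begin{thm}[Weakly contracting dynamics are saturated oscillators at large scale]\label{thm:main}
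Under Assumption~\ref{ass:1}, there is a saturated oscillator $(P,\Omega,K)$, with $K$ given by~\eqref{eq:K}, that has the following property. For all $M>0$ and $0<\varepsilon<1$ there is $R_0$ such that, if $R\ge R_0$ and $x$ solves~\eqref{eq:sys} with $\norm{x(0)}\le R$ and $\norm{u}_\infty\le M$, then
\begin{enumerate}
\item some solution $\hat x$ of~\eqref{eq:osc} on $[\varepsilon R,R/\varepsilon]$, with the same input, satisfies
\[
\norm{x(t)-\hat x(t)}\le\varepsilon R\qquad\text{for all }t\in[\varepsilon R,R/\varepsilon];
\]
\item if $x(0)\in\mM$, this bound holds on $[0,R/\varepsilon]$ for the solution with $\hat x(0)=x(0)$.
\end{enumerate}
\end{thm}

\begin{proof}
Take the oscillator of Lemma~\ref{lem:construct}. If an item fails, there are counterexamples $x_k$ with $R_k\to\infty$. Apply Lemma~\ref{lem:fluid} with $I=[\varepsilon,1/\varepsilon]$ for the first item and $I=[0,1/\varepsilon]$ for the second. Let $\hat y_k$ be the integral solution on $I$ with input $v_k$, starting from $y(\varepsilon)$ in the first case and from $X_k(0)$ in the second.

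The $\hat y_k$ take values in $\mM$. The last estimate of Theorem~\ref{thm:benilan} makes them bounded and, applied to finite nets as in Lemma~\ref{lem:fluid}, equicontinuous. Each uniform limit satisfies~\eqref{eq:integral} with input $v_\infty$ and has the same initial value as $y$. By uniqueness, $\hat y_k\to y$.

Since $S_K(Ra)=S_K(a)$ for $R>0$, the curve $\hat x_k(t)=R_k\e^{\Omega t}\hat y_k(t/R_k)$ solves~\eqref{eq:osc} with input $u_k$. It satisfies $\norm{x_k-\hat x_k}=o(R_k)$ uniformly on $R_kI$, a contradiction.
\end{proof}

\begin{rem}\label{rem:static}
If $\Omega=0$, then $B=0$ and $p=h(\cdot,0)$ on $L$. Off $L$ both functions are infinite, since otherwise $(z,0)$ would be a cycle. In this case $\widetilde K=K+\ker P$ is therefore the closed convex hull of $-f(\R^n)$.
\end{rem}

\begin{rem}
In general the range of $f$ does not determine $K$. For the Euclidean norm and $f(x)=(x_2,\,-x_1-\sat_1(x_2))$, the range is $\R^2$. With $\Omega x=(x_2,-x_1)$ we have $h(z,\Omega z)=|z_2|$, so all circular orbits of $\Omega$ are cycles. Thus $P=I$, and by~\eqref{eq:K} the set $K$ is the disc of radius $2/\pi$. Theorem~\ref{thm:input} below then gives the classical threshold $4/\pi$ on the amplitude of a resonant force~\cite{FL}.
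\end{rem}

\section{Exact Decay Rate and Stability under External Inputs}

We first determine which inputs keep the state bounded. No equilibrium is needed here.

\begin{thm}[Boundedness and resonance]\label{thm:input}
Under Assumption~\ref{ass:1}, fix a bounded input $u$ and put $v(t)=\e^{-\Omega t}Pu(t)$.
\begin{enumerate}
\item\label{in:a} If $\frac1t\int_0^tv\to\bar v$, then every solution satisfies $x(t)=t\,\e^{\Omega t}(\bar v-\Pi_K\bar v)+o(t)$.
\item\label{in:b} Suppose there are $T,\delta>0$ such that, for all $t\ge0$, the ball of $E$ with center $\frac1T\int_t^{t+T}v$ and radius $\delta$ lies in $K$. Then for each $0<\cl<\delta$ there is $C$ such that every solution satisfies
\begin{equation}\label{eq:linear}
\norm{x(t)}\le\bigl(\norm{x(0)}-\cl t\bigr)_++C\qquad\text{for all }t\ge0.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
For~\ref{in:a}, by~\eqref{eq:nonexp} we may take $x(0)=0\in\mM$. Apply Lemma~\ref{lem:fluid} on $[0,1]$ with $x_k=x$ and any $R_k\to\infty$. Then $v_\infty=\bar v$. By~\eqref{eq:nearest}, the curve $\tau(\bar v-\Pi_K\bar v)$ is a classical solution starting at $0$, so it is the integral solution $y$. Evaluating at $\tau=1$ proves the claim.

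For~\ref{in:b}, write $\cl=(1-\varepsilon)\delta$. We claim that there is $R>0$ such that, with $T_1=R/\delta$,
\begin{equation}\label{eq:step}
\norm{x(t_0)}\le R\implies\norm{x(t_0+T_1)}\le\varepsilon R\qquad\text{for all }t_0\ge0.
\end{equation}
Otherwise, apply Lemma~\ref{lem:fluid} on $[\tau_0,1/\delta]$ to time-shifted counterexamples with $R_k\to\infty$. The centers of the $\delta$-balls of $E$ contained in $K$ form a closed convex set that is invariant under $\e^{\Omega t}$. Hence $v_\infty$ takes its values in that set almost everywhere. If $y(s)\ne0$, use~\eqref{eq:integral} on $[s,\tau]$ with
\[
a=0,\qquad\kappa=\frac1{\tau-s}\int_s^\tau v_\infty+\delta\frac{y(s)}{\norm{y(s)}}\in K=S_K(0).
\]
Letting $\tau\downarrow s$ shows that the upper right derivative of $\norm{y}$ at $s$ is at most $-\delta$. Since $\norm{y(\tau_0)}\le1+(\norm{u}_\infty+m_0)\tau_0$, we get $\norm{y(1/\delta)}\le(\norm{u}_\infty+m_0+\delta)\tau_0$. This is less than $\varepsilon$ if $\tau_0$ was chosen small, a contradiction.

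To conclude we use the radial comparison of~\cite{source}. Compare $x$ with the solution that starts, at time $t_0$, from the radial projection of $x(t_0)$ onto the ball of radius $R$. By~\eqref{eq:nonexp} and~\eqref{eq:step},
\[
\norm{x(t_0+T_1)}\le(\norm{x(t_0)}-R)_++\varepsilon R .
\]
Iterating, and bounding the growth between multiples of $T_1$, gives~\eqref{eq:linear} with rate $(1-\varepsilon)R/T_1$.
\end{proof}

\begin{rem}
If $u$ is almost periodic, the window averages of $v$ converge uniformly to $\bar v$. This vector depends only on the mean of $u$ and on its Fourier coefficients at the frequencies of $\Omega$, of which at most $n/2$ are positive. Solutions are bounded if $\bar v$ is interior to $K$ in $E$, and they escape at speed $\dist(\bar v,K)$ if $\bar v\notin K$. The oscillator cannot decide the boundary case: $-\sat_1(x)$ and $-\tanh(x)$ have the same oscillator, and only the first has bounded solutions for $u=1$.
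\end{rem}

We now turn to the time-invariant setting of~\cite{source}. The norm need not be regular.

\begin{assumption}\label{ass:2}
The locally Lipschitz field $f$ is weakly contracting on $\R^n$ with respect to $\norm{\cdot}$. It is $\ce$-strongly contracting, with respect to a possibly different norm, on a neighborhood of an equilibrium $\xs$.
\end{assumption}

Let $\Gamma(\delta)$ be the supremum of $\norm{x(t)-\xs}$ over all $t\ge0$ and all solutions with $x(0)=\xs$ and $\norm{u}_\infty\le\delta$. Local strong contraction gives $\Gamma(\delta)=O(\delta)$ as $\delta\to0$. The \emph{ISS margin} is
\[
\rho:=\sup\{\delta\mid\Gamma(\delta)<\infty\}\in\;]0,+\infty].
\]
We write $d_0=\norm{x(0)-\xs}$. The next proof is a deterministic version of the coupling in~\cite{ATW}.

\begin{lem}[Pursuit estimate]\label{lem:pursuit}
Under Assumption~\ref{ass:2}, for every solution and every $\beta\ge0$,
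\[
\norm{x(t)-\xs}\le(d_0-\beta t)_++\Gamma(\norm{u}_\infty+\beta).
\]
\end{lem}

\begin{proof}
Let $\tilde x$ start at $\xs$ and use the input $u+\beta(x-\tilde x)/\norm{x-\tilde x}$ until it meets $x$, and the input $u$ afterwards. By weak contraction, $\norm{x-\tilde x}$ decreases at rate at least $\beta$ until it vanishes. By definition, $\norm{\tilde x(t)-\xs}\le\Gamma(\norm{u}_\infty+\beta)$.
\end{proof}

\begin{thm}[Exact linear decay rate and ISS margin]\label{thm:rate}
Let Assumption~\ref{ass:2} hold.
\begin{enumerate}
\item\label{r:a} The margin $\rho$ is the supremum of the rates $\cl$ for which there is $C>0$ such that all unforced solutions satisfy
\[
\norm{x(t)-\xs}\le\linexp(t;\,d_0+C,\,\cl,\,\ce,\,d_0/\cl).
\]
\item\label{r:b} For each $\theta>0$, all solutions satisfy
\[
\norm{x(t)-\xs}\le\min\bigl\{d_0,\Gamma\bigl((1+\theta^{-1})d_0/t\bigr)\bigr\}+\Gamma\bigl((1+\theta)\norm{u}_\infty\bigr).
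\]
Hence~\eqref{eq:sys} is ISS for inputs bounded by any $\delta<\rho$, and it is ISS for all inputs if and only if $\rho=\infty$.
\item\label{r:c} If the norm is regular, $\rho$ is the inradius of $K$ in $E$.
\item\label{r:d} If $I+\alpha f$ is nonexpansive for some $\alpha>0$, then $\rho$ is the inradius of $f(\R^n)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\cl<\rho$ and $u=0$. Lemma~\ref{lem:pursuit} bounds the error by $(d_0-\cl t)_++\Gamma(\cl)$. With $\beta$ small, it also shows that solutions starting within $\Gamma(\cl)$ of $\xs$ enter any given neighborhood of $\xs$ in bounded time. Their error is thus at most $C\e^{-\ce t}$ for some $C>\Gamma(\cl)$. These two bounds give the estimate in~\ref{r:a}.

Conversely, suppose all unforced errors are at most $(d_0-\cl t)_++C$. Let $\norm{u}_\infty\le\delta<\cl$ and $T=C/(\cl-\delta)$. By~\eqref{eq:nonexp},
\[
\norm{x(t+T)-\xs}\le(\norm{x(t)-\xs}-\cl T)_++C+\delta T=\max\{\norm{x(t)-\xs},\cl T\}.
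\]
Hence $\Gamma(\delta)\le(\cl+\delta)T$, and $\rho\ge\cl$. This proves~\ref{r:a}. After a change of $C$, it also shows that~\eqref{eq:linear} for $u=0$ implies $\rho\ge\cl$.

For~\ref{r:b}, use Lemma~\ref{lem:pursuit} with $\beta=0$ and with $\beta=d_0/t$, and note that $\norm{u}_\infty+\beta\le\max\{(1+\theta)\norm{u}_\infty,(1+\theta^{-1})\beta\}$.

For~\ref{r:c}, let $\kappa\in E$ with $\norm{\kappa}<\rho$. The input $\e^{\Omega t}\kappa$ gives bounded solutions, so $\kappa\in K$ by Theorem~\ref{thm:input}\ref{in:a}. Conversely, if $K$ contains the ball of radius $\delta$ about $0$, then Theorem~\ref{thm:input}\ref{in:b} with $u=0$ gives $\rho\ge\delta$. Item~\ref{r:d} is proved in the Appendix.
\end{proof}

\begin{rem}
For weighted $\ell_1$ and $\ell_\infty$ norms, $\norm{I+\alpha A}=1+\alpha\mu(A)$ whenever $\alpha\norm{A}\le1$. Item~\ref{r:d} therefore covers all globally Lipschitz fields in these norms, while item~\ref{r:c} covers every other weighted $\ell_p$ norm.
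\end{rem}

\begin{definition}[Saturated mode]
A \emph{saturated mode} of $f$ is either a nonzero $z\in\R^n$ such that $z^\top f(x)$ is bounded below on $\R^n$, or a nonzero $z\in\mathbb C^n$ such that $z^\top(f(x)-\mathrm i\omega x)$ is bounded on $\R^n$ for some $\omega>0$.
\end{definition}

For linear $f$, saturated modes are left eigenvectors for eigenvalues on the imaginary axis. The following result is thus a nonlinear test of Hautus type.

\begin{cor}[Saturation is the only source of linear decay]\label{cor:hautus}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the following are equivalent: the optimal linear decay rate is finite; system~\eqref{eq:sys} is not ISS; $f$ has a saturated mode.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:rate}, the first two statements both mean $K\ne E$. By~\eqref{eq:K} and Lemma~\ref{lem:linear}\ref{l1:b}, this means $L\ne\{0\}$. A real mode gives the cycle $(z,0)$. A complex mode gives the cycle carried by the periodic path $\operatorname{Re}(\e^{-\mathrm i\omega t}z)$. In both cases $L\neq\{0\}$.

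Conversely, let $L\ne\{0\}$ and $z\in C^\circ$. The average $\bar z=\int_Ggz\,dg$ lies in $C^\circ$ and satisfies $B\bar z=0$, so $h(\bar z,0)<\infty$ by Lemma~\ref{lem:linear}\ref{l1:d}. If $\bar z\ne0$, it is a real mode. Otherwise $0\in C^\circ$, so $C^\circ=L$ and $H(\pm z)<\infty$ for all $z\in L$. Then $z^\top f(x)+(Bz)^\top x$ is bounded in $x$ for each $z\in L+\mathrm iL$. Since $\{\e^{Bt}\}$ is bounded, $B$ has an eigenvector in this space with eigenvalue $-\mathrm i\omega$, $\omega\ge0$. This eigenvector, chosen real if $\omega=0$, is a saturated mode.
\end{proof}

\section{The Linear Phase of Linear Programs}

Let $A\in\R^{m\times n}$ with $m\ge1$. For the LP $\min\{c^\top x\mid Ax\le b\}$, the primal-dual dynamics studied in~\cite{source} have the vector field
\begin{equation}\label{eq:lp}
\FLP(x,\lambda)=\bigl(-c-\gamma^{-1}A^\top s,\ s-\gamma\lambda\bigr),\qquad s=\relu(Ax+\gamma\lambda-b),\quad\gamma>0.
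\end{equation}
This field is weakly contracting in the Euclidean norm~\cite[Section V]{source}, and its equilibria are the primal-dual optimal pairs. Let $\mD$ be the cone of data $(c,b)$ for which the LP and its dual are both feasible. By Farkas' lemma, $\mD$ is the dual cone of
\[
\mM_{\textup{LP}}:=\{x\mid Ax\le0\}\times\{\lambda\ge0\mid A^\top\lambda=0\}.
\]

It is conjectured in~\cite{source} that the Jacobian at the equilibrium is Hurwitz exactly when the LP has a unique solution. This is true if uniqueness includes the multiplier.

\begin{lem}[The Hurwitz condition]\label{lem:hurwitz}
The Jacobian of $\FLP$ at an equilibrium exists and is Hurwitz if and only if there is no other equilibrium. In this case Assumption~\ref{ass:2} holds.
\end{lem}

\begin{proof}
A Hurwitz equilibrium is isolated, and the set of equilibria is convex. Conversely, a unique optimal pair is strictly complementary, because every solvable LP has a strictly complementary optimal pair~\cite{GT}. Near it, $\FLP$ is then affine, with Jacobian
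\[
\begin{bmatrix}-\gamma^{-1}A^\top\Theta A&-A^\top\Theta\\ \Theta A&-\gamma(I-\Theta)\end{bmatrix},
\]
where $\Theta$ is diagonal with entries in $\{0,1\}$. This matrix is nonsingular by uniqueness, and its symmetric part is negative semidefinite. An eigenvector $(x,\lambda)$ with eigenvalue $\mathrm i\omega\ne0$ would satisfy $\Theta Ax=0$ and $(I-\Theta)\lambda=0$. The second block row then gives $\lambda=0$, and the first gives $x=0$. So the matrix is Hurwitz, and $\FLP$ is locally strongly contracting in a weighted Euclidean norm.
\end{proof}

Uniqueness of $x$ alone is not enough. The program $\min\{x\mid-x\le0,\,-x\le0\}$ has a unique solution and a segment of multipliers.

\begin{thm}[The linear phase of the LP dynamics]\label{thm:lp}
For all $A,b,c,\gamma$, the oscillator of $\FLP$ has $\Omega=0$, state cone $\mM_{\textup{LP}}$, and $K+\ker P=(c,b)-\mD$. Without input, it is the projected gradient flow of $c^\top x+b^\top\lambda$ on $\mM_{\textup{LP}}$. If the optimal pair is unique, then the optimal linear decay rate and the ISS margin equal
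\begin{equation}\label{eq:rho}
\rho=\dist\bigl((c,b),\R^{n+m}\setminus\mD\bigr)=\min\bigl\{c^\top x+b^\top\lambda\ \big|\ (x,\lambda)\in\mM_{\textup{LP}},\ \norm{(x,\lambda)}_2=1\bigr\}<\infty.
\end{equation}
\end{thm}

\begin{proof}
Let $F_0$ be the field~\eqref{eq:lp} with $b=0$ and $c=0$. It is Lipschitz and positively homogeneous, and $\FLP-F_0$ is bounded. By~\eqref{eq:steady} and Gr\"onwall's inequality, $\e^{\Omega t}a$ is a trajectory of $F_0$ for each $a\in\dom S_K$. Its norm is constant. For $F_0$, the identity $s^\top(Ax+\gamma\lambda)=\norm{s}_2^2$ gives
\[
(x,\lambda)^\top F_0(x,\lambda)=-\gamma^{-1}\norm{s-\gamma\lambda}_2^2 .
\]
Along this trajectory we thus have $s=\gamma\lambda$. So $\dot\lambda=0$, and $\dot x$ is constant, hence zero by boundedness. As $\dom S_K$ spans $E$, we get $\Omega=0$.

Put $s'=\relu(b-Ax-\gamma\lambda)$. Then
\[
(c,b)+\FLP(x,\lambda)=\bigl(-\gamma^{-1}A^\top s,\ Ax+s'\bigr).
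\]
As $(x,\lambda)$ varies, $(x,s,s')$ runs over all triples with $s,s'\ge0$ and $s^\top s'=0$. The right-hand side therefore runs over all data that admit a KKT point, which is $\mD$. So $-\FLP$ has range $(c,b)-\mD$. The support function of this set is $c^\top x+b^\top\lambda$ on $\mM_{\textup{LP}}$ and $+\infty$ elsewhere. Remark~\ref{rem:static} identifies the oscillator, and Lemma~\ref{lem:hurwitz} and Theorem~\ref{thm:rate} give~\eqref{eq:rho}. The value is finite because $\mM_{\textup{LP}}\ne\{0\}$, by Gordan's theorem.
\end{proof}

\begin{rem}
The number~\eqref{eq:rho} is Renegar's distance to infeasibility~\cite{Renegar}, with $A$ held fixed. It involves neither the optimal solution nor $\gamma$. For the box-constrained example in~\cite{source} it equals $\sqrt2$. The rate certified there is at most $\ce r$, where $r$ is the radius of the strong contraction region. For $\gamma=1/2$ this is below $0.23$: the Jacobian has the eigenvalue $-1/2$, and it is singular on a region at distance $1/\sqrt5$ from the equilibrium.
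\end{rem}

The same oscillator governs LPs whose data vary in time, at any speed.

\begin{cor}[Time-varying data]
In~\eqref{eq:lp}, let $(c(t),b(t))$ be almost periodic with mean $(\bar c,\bar b)$, and let $b$ be Lipschitz. If $(\bar c,\bar b)$ is interior to $\mD$, then all solutions are bounded, whether or not the instantaneous programs are feasible. If $(\bar c,\bar b)\notin\mD$, then $(x(t),\lambda(t))/t$ converges to the projection of $-(\bar c,\bar b)$ onto $\mM_{\textup{LP}}$, which is nonzero.
\end{cor}

\begin{proof}
The pair $(x,\lambda-b/\gamma)$ solves~\eqref{eq:sys} with $f=F_0$ and $u=-(c,\,b+\dot b/\gamma)$. The window averages of $u$ converge uniformly to $-(\bar c,\bar b)$. For $F_0$, the set $K+\ker P=-\mD$ is the polar cone of $\mM_{\textup{LP}}$. The claims follow from Theorem~\ref{thm:input} and Moreau's decomposition.
\end{proof}

\section{Conclusion}
In a regular norm, the large-scale response of any time-invariant weakly contracting system is described by a projection, a rotation and a convex set. These determine the resonant frequencies, the tolerable inputs and the exact rate of the linear phase. They also show that a finite optimal rate always comes from a saturated mode.

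Our error term $o(R)$ comes from compactness and has no explicit rate. The theorem also does not say where a solution starting outside $\mM$ lands on that cone. Natural next questions are whether the error stays bounded for piecewise affine fields, and what replaces the oscillator in polyhedral norms, where we have determined only the rate and the margin.

\appendix
\section{Norms That Are Not Regular}

Under Assumption~\ref{ass:1}, Theorem~\ref{thm:input}\ref{in:a} has two consequences that make sense in any norm. First, $x(t)/t$ converges when $u=0$, because $\Pi_K0$ is fixed by $\e^{\Omega t}$. Second, a sinusoidal input changes $x(t)$ only by $o(t)$, except at finitely many frequencies.

\begin{pro}[Regularity is necessary]
If the norm is not strictly convex, the first consequence fails for some Lipschitz weakly contracting $f$. If the norm is not differentiable away from $0$, the second fails for some such $f$.
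\end{pro}

\begin{proof}
In both examples $I+f$ is nonexpansive, so $f$ is weakly contracting.

The first adapts a construction of~\cite{KN}. Take distinct unit vectors $a_1,a_2$ and $\ell$ with $\norm{\ell}_*=\ell^\top a_1=\ell^\top a_2=1$. Let $\chi\colon\R\to\R^n$ be a piecewise linear curve with $\chi(0)=0$ and $\dot\chi\in\{a_1,a_2\}$, switching so rarely that $\chi(t)/t$ has no limit. Put $f(x)=\chi(\ell^\top x+1)-x$. The unforced solution from $0$ has $\ell^\top x(t)=t$, and hence $x(t)=\chi(t)+O(1)$.

For the second, take a unit vector $a$ and distinct $\ell_1,\ell_2$ with $\norm{\ell_i}_*=\ell_i^\top a=1$. Put $f(x)=\max\{\ell_1^\top x,\ell_2^\top x\}a-x$, so that $f(0)=0$. With $\ell_\pm=(\ell_1\pm\ell_2)/2$ and $x_\pm=\ell_\pm^\top x$,
\[
\dot x_-=-x_-+\ell_-^\top u,\qquad\dot x_+=|x_-|+\ell_+^\top u .
\]
For $u=\ell_-\cos\omega t$, the coordinate $x_-$ approaches a nonzero sinusoid. So $x_+$ grows linearly for every $\omega>0$.
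\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}\ref{r:d}]
We may take $\xs=0$. A constant input with $\norm{u}<\rho$ has a bounded solution $x$. For large $r$, the set $\{\xi\mid\limsup_{t}\norm{\xi-x(t)}\le r\}$ is nonempty, compact, convex and forward invariant. By Brouwer's theorem it contains a zero of $f+u$. So the inradius of $f(\R^n)$ is at least $\rho$.

For the converse we use the following result of~\cite{CSV}. If $N$ is a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space, and $x_{k+1}=(1-\sigma)x_k+\sigma N(x_k)$, then $\norm{x_k-N(x_k)}\le\Delta/\sqrt{\pi k\sigma(1-\sigma)}$. Take $N=I+\alpha f$ on the ball of radius $R$, set $\sigma=t/(\alpha k)$ and let $k\to\infty$. Every unforced solution with $\norm{x(0)}\le R$ then satisfies $\norm{\dot x(t)}\le2R/\sqrt{\pi\alpha t}$.

Suppose $f(\R^n)$ contains the ball of radius $\delta>0$, and let $0<\varepsilon<1/3$. Choose a finite $\varepsilon$-net $\{e_i\}$ of the unit sphere, points $\xi_i$ with $f(\xi_i)=-\delta e_i$, and $T_0>0$ with $2\max_i\norm{\xi_i}\le\varepsilon\delta T_0$.

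Suppose $t_0\ge\varepsilon R$ and $\norm{x(t_0)}\ge\varepsilon R$. On $[t_0,t_0+T_0]$ the solution moves by $O(\sqrt R)$. For large $R$ there is thus an $i$ such that the direction of $x-\xi_i$ stays within $2\varepsilon$ of $e_i$. Since $\dot x=f(x)-f(\xi_i)-\delta e_i$, the distance $\norm{x-\xi_i}$ decreases at rate at least $\delta(1-2\varepsilon)$. Hence
\[
\norm{x(t_0+T_0)}\le\norm{x(t_0)}-\delta(1-3\varepsilon)T_0 .
\]
As $\norm{x}$ is nonincreasing, \eqref{eq:step} holds with $T_1=\varepsilon R+R/(\delta(1-3\varepsilon))+T_0$. The radial comparison, which is valid in any norm, gives~\eqref{eq:linear} with rate $(1-\varepsilon)R/T_1$. This rate is arbitrarily close to $\delta$, so $\rho\ge\delta$.
\end{proof}

\end{document}
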